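# Caution Needs Memory: Tight Bounds on Infeasible Samples in Lipschitz Optimization with Two or More Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious black-box optimizer uses past samples to certify that the next one is feasible. We determine how much of this information it must keep. We consider noiseless problems on $[0,1]^D$ with known Lipschitz bounds, a fixed number $S\ge2$ of constraints, and a safe starting point. The goal is to come within $\varepsilon$ of the best cost reachable by certified steps of margin $\varepsilon$.

For fixed $D\ge2$ and unlimited evaluations, avoiding all infeasible samples takes $\Theta(\varepsilon^{-(D-1)})$ bits of memory. With $b$ bits, between a multiple of $\log(1/\varepsilon)$ and a fraction of this threshold, the optimal worst-case number of infeasible samples is $\Theta(\varepsilon^{-D}b^{-1/(D-1)})$. For fixed $D\ge3$ and a budget of $A\varepsilon^{-D}$ evaluations, with $A$ a large enough constant, the threshold becomes $\Theta(\varepsilon^{-D})$ bits and the number of infeasible samples becomes $\Theta(\varepsilon^{-D}b^{-1/D})$. The lower bounds hold for randomized algorithms, and deterministic Set Membership methods attain them. With a single constraint, $O(\log(1/\varepsilon))$ bits and polynomially many evaluations suffice to avoid all infeasible samples.

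## 1. Introduction

When constraints can only be evaluated by experiments, an optimizer is judged by the cost it achieves and by the number of infeasible experiments it runs. The SMGO-$\Delta$ algorithm of Sabug, Ruiz and Fagiano [1] balances the two through a risk factor $\Delta$. It builds a separate Set Membership model [2] of each constraint $g_s\ge0$. At the cautious end, $\Delta=0$, with Lipschitz bounds normalized to one, its feasibility test reads

$$
\max_{i\le n}\big(g_s(x^{(i)})-\|x-x^{(i)}\|\big)\ge0,\qquad s=1,\dots,S. \tag{1}
$$

If the bounds are valid, a point passing (1) is feasible (compare [1, Remark 2]). The authors list memory inefficiency as one of two disadvantages of their method [1, Table 1]. We ask how far any method can remove it without giving up caution or reward.

The answer depends on the fact that different samples may certify different constraints in (1). If $g_1(-2,0)=3$ and $g_2(2,0)=3$, then the origin is feasible, although it need not be connected to either sample within the feasible set. Cautious search can thus jump between feasible components, but a jump requires two pieces of data at once. We show that many interlocking jumps force an optimizer to store a large amount of data or to guess.

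### Previous work

Our benchmark, the best value in the safely reachable set, comes from Sui et al. [3]. Its form for several constraints is due to Berkenkamp, Krause and Schoellig [4, Eq. (8)]. Later methods reach disconnected regions through backup policies [5] or transferred data [6]. These analyses do not restrict memory.

Memory lower bounds in optimization concern mainly convex problems of growing dimension [7, 8], with recent advances in [9, 10]. Trade-offs between memory and batches in Lipschitz bandits appear in [11]. These results do not count infeasible samples. We know of no earlier lower bound relating memory to constraint violations in Lipschitz optimization.

Our tools come from graph pebbling. We adapt the argument of Cook [12], the recursive graphs of Paul, Tarjan and Celoni [13], and the permutation graphs studied by Lengauer and Tarjan [14]. Reading a pebbling off a computation is an idea found in [15, 16]. Recomputation across separators goes back to [17], and the exponent $1/(D-1)$ also occurs in the input/output complexity of grids [18]. The new steps are to realize the pebble game with two Lipschitz constraints, to charge illegal moves to infeasible samples, and to match the resulting bounds on all Lipschitz instances.

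### Contributions of this work

Table 1 summarizes the results. Throughout, $D$ and $S$ are fixed, evaluations are exact, and Lipschitz bounds are known.

| Setting | Evaluations | Bits for no infeasible sample | Infeasible samples with $b$ bits |
|---|---|---|---|
| $S\ge2$, $D\ge2$ | unlimited | $\Theta(\varepsilon^{-(D-1)})$ | $\Theta(\varepsilon^{-D}b^{-1/(D-1)})$ |
| $S\ge2$, $D\ge3$ | $A\varepsilon^{-D}$, $A$ a large constant | $\Theta(\varepsilon^{-D})$ | $\Theta(\varepsilon^{-D}b^{-1/D})$ |
| $S=1$ | polynomial in $1/\varepsilon$ | $O(\log(1/\varepsilon))$ | – |

*Table 1. The last column applies from a multiple of $\log(1/\varepsilon)$ bits up to a constant fraction of the threshold.*

- We prove the lower bounds for randomized algorithms with unlimited computation between experiments.
- We match them, without logarithmic gaps, by deterministic methods based on (1).
- We show that with unlimited evaluations the memory requirement passes from at most logarithmic to polynomial when a second constraint is added.

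Section 2 defines the problem. Sections 3 and 4 describe and analyze the algorithms. Section 5 proves the lower bounds and the main theorems. Section 6 treats extensions, and Section 7 concludes.

## 2. Problem Statement

Let $\mathcal X=[0,1]^D$ with $D\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\varepsilon>0$ be small. An evaluation at $x$ returns $f(x),g_1(x),\dots,g_S(x)$ exactly. The point is *feasible* if all $g_s(x)\ge0$.

**Assumption 1.** The functions $f:\mathcal X\to[0,1]$ and $g_s:\mathcal X\to\mathbb R$ are 1-Lipschitz.

**Assumption 2.** A starting point $x^{(1)}$ is given, with $g_s(x^{(1)})\ge\varepsilon$ for all $s$.

The *reachable set* $\mathcal R_\varepsilon$ is the smallest set that contains $x^{(1)}$ and is closed under the following rule. A point $x\in\mathcal X$ belongs to it whenever it contains points $y_1,\dots,y_S$ with

$$
g_s(y_s)-\|x-y_s\|\ge\varepsilon,\qquad s=1,\dots,S. \tag{2}
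$$

A deterministic *$b$-bit algorithm* has at most $2^b$ states, one of them initial. Each state specifies a point of $\mathcal X$. A terminal state returns its point. Any other state evaluates its point, and the next state is an arbitrary function of the current state and the observed values.

A randomized $b$-bit algorithm is a distribution over deterministic ones, so its random seed is stored free of charge. An iteration counter, if used, is part of the state. Algorithms may depend on $D,S,\varepsilon$ and $x^{(1)}$.

**Problem 1.** Return a feasible point $\hat x$ with $f(\hat x)\le\inf_{\mathcal R_\varepsilon}f+\varepsilon$.

Let $V_\varepsilon(b,N)$ be the least $V$ such that, for every starting point, some randomized $b$-bit algorithm has the following guarantee. On every instance, with probability at least $2/3$, it solves Problem 1 using at most $N$ evaluations, at most $V$ of which are infeasible. We write $N=\infty$ when any finite number of evaluations is allowed.

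Implied constants depend only on $D$ and $S$, unless stated otherwise.

## 3. Set Membership Search with Limited Memory: Algorithms

### 3.1. Cells and risky samples

Let $\eta$ be the largest power of $1/2$ with $\eta\le\varepsilon/(40\sqrt D)$. Choose an integer $J\ge1$ with $2^J\eta\le1$. Divide $\mathcal X$ into closed cubic *cells* of side $2^J\eta$, and each cell into closed cubic *leaves* of side $\eta$.

Cells are processed one at a time. If there is more than one cell, we first evaluate all points of $\eta\mathbb Z^D$ on the boundary of the current cell. These are the *risky samples*. All other evaluations take place at centres of leaves.

Between cells we retain only the cell index and the best feasible sample, comparing costs after rounding them down to multiples of $\eta$. That sample is returned at the end.

### 3.2. Tables of lower bounds

We use the clipped constraints

$$
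\hat g_s=\min\{\max\{g_s,-\varepsilon\},\ \varepsilon+\sqrt D\,2^J\eta\}.
$$

They are 1-Lipschitz and define the same feasible set.

A *table* of precision $\delta$ on a finite set $\Gamma$ holds a multiple $W_s(z)$ of $\delta$ for each $s$ and $z\in\Gamma$. Write $\lfloor\cdot\rfloor_\delta$ for rounding down to such a multiple. A new table has all entries equal to $\lfloor-\varepsilon\rfloor_\delta$. To *insert* a point $y$ with values $t_1,\dots,t_S$, we set

$$
W_s(z)\leftarrow\max\{W_s(z),\ \lfloor t_s-\|z-y\|\rfloor_\delta\}.
$$

Samples are inserted with $t_s=\hat g_s(y)$. To *send* one table to another, we insert all its points with their entries.

### 3.3. The flat and nested variants

The **flat variant** keeps one table of precision $\eta$ on the leaf centres of the cell and inserts the risky samples. A centre is *eligible* if its leaf contains $x^{(1)}$ or all its entries are nonnegative. While an unevaluated eligible centre exists, it is evaluated and inserted.

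The **nested variant** uses the tree of dyadic subcubes of the cell, with levels $j=0,\dots,J$. A cube $Q$ of level $j$ has a table of precision $\delta_j=2^{-\lfloor j/2\rfloor}\eta$ on a set $\Gamma_Q$. For a leaf, $\Gamma_Q$ is its centre. Otherwise, $\Gamma_Q$ consists of the points of $\delta_j\mathbb Z^D$ on the *skeleton* of $Q$, the union of the boundaries of its children.

We insert the risky samples into the root table and call the following procedure on the root.

**Refine$(Q)$**

1. If $Q$ is a leaf, evaluate and insert its centre if it is eligible. Return.
2. For each child $Q'$ in turn, create its table, send it the table of $Q$, call Refine$(Q')$, send its table back to $Q$, and erase it.
3. Repeat step 2 until a whole sweep leaves the table of $Q$ unchanged.

## 4. Algorithm Analysis

The first lemma shows that samples on the boundary of a cell replace everything learned outside it.

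**Lemma 1.** *Let $\mathcal L$ be a set of leaves of a cell that includes those containing $x^{(1)}$. Suppose that a leaf with centre $\bar x$ belongs to $\mathcal L$ whenever, for every $s$,*

$$
\hat g_s(y)-\|\bar x-y\|\ge\varepsilon/2 \tag{3}
$$

*for some $y$ that is a risky sample of the cell or the centre of a leaf in $\mathcal L$. Then $\mathcal L$ contains every leaf of the cell that meets $\mathcal R_\varepsilon$.*

*Proof.* We use induction on applications of (2). Let $x$ lie in a leaf of the cell, with witnesses $y_s$. If $y_s$ is outside the cell, move it toward $x$ until it reaches the boundary. This preserves (2), by Lipschitz continuity. Otherwise, its leaf belongs to $\mathcal L$ by induction.

Now $\|x-y_s\|\le\sqrt D\,2^J\eta$, so (2) also holds for $\hat g_s$. Replace $y_s$ by the nearest risky sample in the first case, and by its leaf centre in the second. Replace $x$ by $\bar x$. The loss is at most $3\sqrt D\eta/2\le\varepsilon/2$, which gives (3). ∎

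**Lemma 2.** *Under Assumptions 1 and 2, both variants solve Problem 1 with $O(\varepsilon^{-D}2^{-J})$ infeasible samples, and with none if $2^J\eta=1$. Moreover:*

- *the flat variant uses $O(2^{JD}+\log(1/\varepsilon))$ bits and at most $A_0\varepsilon^{-D}$ evaluations, where $A_0$ depends only on $D$;*
- *the nested variant uses $O(2^{J(D-1)}+\log(1/\varepsilon))$ bits and $\varepsilon^{-D}2^{O(J^2)}$ evaluations.*

*Proof.* **Infeasible samples.** Insertions preserve $W_s(z)\le\hat g_s(z)$. Together with Assumption 2, this shows that eligible centres are feasible. There are $(2^J\eta)^{-D}$ cells, each with $O(2^{J(D-1)})$ risky samples.

**Memory.** Each $W_s$ is the rounding of a 1-Lipschitz function, so entries at distance $\delta$ differ by at most $\delta$. Since $D\ge2$, each set $\Gamma$ is connected by steps of length $\delta$. Storing one entry and the differences along a spanning tree takes $O(|\Gamma|+J)$ bits, as in [19].

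This proves the bound for the flat variant, which also stores one flag per leaf. The nested variant holds one table per level, and their total size is

$$
O\Big(J^2+\sum_{j\le J}2^{(J-j/2)(D-1)}\Big)=O(2^{J(D-1)}).
$$

The remaining data take $O(\log(1/\varepsilon))$ bits.

**Evaluations.** The flat variant evaluates each centre at most once. In the nested variant, a table has $2^{O(J)}$ entries, each of which can increase $2^{O(J)}$ times. Each call therefore makes $2^{O(J)}$ recursive calls, and the depth is $J$.

**Accuracy.** It suffices to find in each cell a set $\mathcal L$ of evaluated leaves satisfying Lemma 1. The returned cost then exceeds $\inf_{\mathcal R_\varepsilon}f$ by at most $\sqrt D\eta/2+\eta\le\varepsilon$. For the flat variant, take all evaluated leaves.

For the nested variant, select the root call, the calls in its last sweep, the calls in their last sweeps, and so on. Give each cube its table at the end of its selected call. Since a last sweep changes nothing, sending these tables between parent and child, in either direction, would increase no entry. Let $\mathcal L$ consist of the leaves evaluated in their selected calls.

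Suppose that (3) holds for $s$ and $y$. Then $y\in\Gamma_{Q_0}$, with entry at least $\hat g_s(y)-\eta$, where $Q_0$ is the root or a leaf in $\mathcal L$. Let $Q_0,\dots,Q_k$ be the tree path to the leaf with centre $\bar x$.

The segment from $y$ to $\bar x$ meets the skeletons of $Q_1,\dots,Q_{k-1}$ in this order. Indeed, if $Q_i$ is the parent of $Q_{i-1}$, take the point where the segment leaves $Q_{i-1}$. Otherwise, take its first point in $Q_i$. At level $j$, the chosen point is within $\sqrt D\delta_j/2$ of $\Gamma_{Q_i}$.

Each level occurs at most twice, and $\sum_j\delta_j\le4\eta$. Passing the bound along these mesh points gives

$$
W_s(\bar x)\ge\hat g_s(y)-\|\bar x-y\|-\eta-8(\sqrt D+1)\eta\ge0.
$$

The table of an unevaluated leaf does not change after its eligibility test. Hence, if (3) holds for every $s$, the leaf belongs to $\mathcal L$. ∎

## 5. Lower Bounds and Main Results

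### 5.1. Graphs that are hard to pebble

A *pebbling* of a directed acyclic graph is a finite sequence of sets of pebbled nodes, with an arbitrary first set. A move either removes any number of pebbles, possibly none, or places one on a node whose predecessors are all pebbled. A time interval *touches* a node if that node is pebbled at some time in it. A pebbling restricts to a pebbling of any subgraph.

A path is *free* if it carries no pebble. Backward induction gives the following **path rule**. If a path is free at the start of an interval that touches its last node, then a pebble is placed on each of its nodes during that interval.

A graph is *local of side $\ell$* if its in-degrees are at most two and its nodes can be assigned to the *sites* $\{0,\dots,\ell-1\}^D$ as follows. Each site holds a number of nodes bounded in terms of $D$, and adjacent nodes have sites at $\ell_\infty$-distance at most one. The last coordinate of a site is its *height*. Sites that differ only in height form a *column*.

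**Lemma 3.** *For $D\ge2$ and every power of two $\ell\ge64$, there is a local graph $H_\ell$ of side $\ell$, with at least 32 designated outputs, such that every pebbling touching half the outputs has at least $(\ell/64)^{D-1}$ pebbles at some time. For $D=2$, it is the square grid directed rightward and upward.*

*Proof.* **The plane.** We follow [12]. Index the nodes by $\{1,\dots,\ell\}^2$ and take the outputs $(i,i)$ with $i>\ell/2$. We may assume that there are fewer than $\ell/4$ initial pebbles. Some touched output $(i,i)$ then has an initially free row.

Consider the paths to this output that meet the union of the first row and first column exactly in their initial node. Take the first move after which none of them is free. It places a pebble on a previously free path $\pi$, necessarily on its initial node.

From each of the at least $i-1$ other nodes of $\pi$, go backward through the predecessor not on $\pi$ and continue straight to the boundary. These rays are disjoint: the horizontal ones occupy distinct rows on one side of $\pi$, and the vertical ones occupy distinct columns on the other. Each ray, followed by the rest of $\pi$, is a path of the family. Thus every ray carries a pebble, giving at least $\ell/2$ pebbles.

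**Construction for $D\ge3$.** We use a recursion modelled on [13]. Put

$$
r=2^{D-1},\qquad m=(2\ell)^{D-1},\qquad h=(\ell/64)^{D-1}=m/r^7.
$$

The graph will contain $m$ disjoint directed paths, called *wires*. Each stays in one column and begins and ends at height zero. There are $r$ wires per column, and their last nodes are the outputs.

A *mixer* has nodes $(t,z)$, with $0\le t\le2\ell(D-1)$ and $z\in\mathbb Z_{2\ell}^{D-1}$. For $t\ge1$, the predecessors of $(t,z)$ are $(t-1,z)$ and $(t-1,z-e_d)$, where $d=\lceil t/(2\ell)\rceil$. Its first and last layers are its *entrances* and *exits*. Its wires are the paths with constant $z$. Wire $z$ is placed in the column with coordinates $\min\{z_d,2\ell-1-z_d\}$.

Fix one path from entrance $0$ to each exit, and take all translates. This gives a *route* for every entrance–exit pair, and each node lies on exactly $m$ routes.

The graph $H_{64}$ is a single mixer at height zero. For $\ell>64$, put copies $H^1,\dots,H^r$ of $H_{\ell/2}$ in the $r$ subcubes of the upper half. Put mixers $\Phi_0,\dots,\Phi_r$ in the lower half. Each wire passes through the mixers in order. Between $\Phi_{i-1}$ and $\Phi_i$, it passes through a wire of $H^i$ if its column meets $H^i$, and through a single edge otherwise. Wires are matched bijectively within each column.

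The height of a mixer node depends only on $t$. It rises from $0$ to $\ell/2-1$ in $\Phi_0$, falls to $0$ and rises again in each intermediate mixer, and falls to $0$ in $\Phi_r$. At uniform speed, each height is used $O(1)$ times. The two halves use disjoint sites, so the graph is local.

**Counting pebbles.** Call an interval *heavy* if $H_\ell$ carries at least $h$ pebbles throughout it. We prove by induction:

$(*)$ *An interval touching $m/2$ outputs has a heavy subinterval touching $m/4$ wires.*

An interval touching $m/2$ outputs splits, at a shared time, into two parts touching at least $m/4$ each. If the first part is heavy, we are done. Otherwise we obtain an interval $I$ that starts with fewer than $h$ pebbles and touches $m/4$ outputs.

If $\ell=64$, then $h=1$. Take a time in $I$ at which an output is pebbled, and go back to the last empty configuration. The interval after that configuration, up to the chosen time, is heavy. By the path rule it touches every entrance.

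For $\ell>64$, put $m'=m/r$ and $q=m'/8$. A wire is touched *past $\Phi_i$* if it is touched at or after its exit from $\Phi_i$. We use two facts.

(a) An interval touching $2q$ wires past $\Phi_i$ has a subinterval touching $q$ of them past $\Phi_i$ that either is heavy or starts with fewer than $h$ pebbles. This is the splitting argument above.

(b) If an interval starts with at most $h$ pebbles and touches $q$ wires past $\Phi_i$, it places pebbles on all but at most $m'/2$ entrances of $\Phi_i$.

To prove (b), note that at least $q-h$ of these wires are initially free, and at most $hm$ routes are blocked. The exit of one of these free wires therefore has at most

$$
\frac{hm}{q-h}\le16rh\le m'/2
$$

blocked routes. Apply the path rule to its other routes, extended along the wire.

It now suffices to find a heavy subinterval of $I$ touching $q$ wires past $\Phi_0$. Extended backward as far as it stays heavy, it remains in $I$ and starts with exactly $h$ pebbles. Then (b) proves $(*)$.

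Suppose there is no such subinterval. We construct $I=I_r\supseteq\dots\supseteq I_0$ such that $I_i$ touches $2q$ wires past $\Phi_i$, and each of $H^{i+1},\dots,H^r$ carries at least $h/r$ pebbles throughout $I_i$.

Given $I_i$ with $i\ge1$, the heavy alternative in (a) is excluded. By (b), pebbles are placed on all but at most $m'/2$ entrances of $\Phi_i$. Hence $I_i$ touches at least $m'/2$ outputs of $H^i$. Applying $(*)$ to $H^i$ gives $I_{i-1}$, which touches $m'/4=2q$ wires past $\Phi_{i-1}$.

The interval $I_0$ is heavy and touches $2q$ wires past $\Phi_0$, a contradiction. ∎

The next graph needs pebbles in proportion to its volume, unless it is pebbled slowly.

**Lemma 4.** *Let $D\ge3$. Let $B\ge32$ and $\ell$ be powers of two with $\mu=\ell^{D-1}/B^2\ge1$. There is a local graph of side $\ell$, with $B\mu$ outputs, having the following property. A pebbling that starts with at most $\mu$ pebbles, never has more than $\ell^D/(8B)$ pebbles, and touches half the outputs makes at least $B\ell^D/128$ placements.*

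*Proof.* Number the columns along a Hamiltonian path of the $(D-1)$-dimensional grid, and divide them into $B\mu$ *groups* of $B$ consecutive columns. Take a second, uniformly random order and divide it in the same way into *blocks*.

A fixed set of $3\mu$ blocks lies within a fixed half of the groups with probability at most $2^{-3B\mu}$. There are at most $4^{B\mu}$ such pairs of sets. We can therefore fix the second order so that any $3\mu$ blocks meet more than half the groups.

Place a node $a(i,y)$ in column $i$ at height $y$, with edges $a(i-1,y)\to a(i,y)$. Add a directed path of new nodes, the *tour*, which climbs the columns in the second order. Its climbing node at $(i,y)$ also has predecessor $a(i,y)$.

The tour must link the top of each column to the bottom of the next. Any permutation of the vertices of a fixed-dimensional grid of side $\ell$ can be realized by $O(\ell)$ rounds of swaps along disjoint edges [20]. Add idle rounds, if necessary, to have at least $\ell$ rounds. Use the resulting trajectories as links, with one node per round and uniformly decreasing height. The graph is then local, with a constant independent of $B$.

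Cut the tour after the top node of the last column of each block. The ends of the resulting $B\mu$ *stretches* are the outputs.

At any time, the tour nodes touched so far form at most $\mu+1$ subpaths, because each maximal subpath begins at an initial pebble or at the start of the tour. Thus at most $2\mu$ stretches have been touched without their output being touched.

At least $B\mu/2-\mu\ge B\mu/4$ outputs are first touched after the start. We can therefore form $B/32$ consecutive phases, in each of which $5\mu$ outputs receive their first pebble. At least $3\mu$ of the corresponding stretches are free when the phase starts. By the path rule, the phase touches every $a(i,y)$ in their columns. These columns meet at least $B\mu/2$ groups other than the first.

For each such group and each height, take the path of $a$-nodes from the beginning of the preceding group to a touched node in this group. There are at least $\ell^D/(2B)$ paths, and each node lies on at most two. Hence at least $\ell^D/(4B)$ are free when the phase starts. Each forces $B$ placements in its preceding group, all on different nodes. Every phase thus makes at least $\ell^D/4$ placements. ∎

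### 5.2. From a graph to two constraints

Let $H$ be a graph from Lemma 3 or 4, and let $n\ge\ell$ be a power of two. We form a local graph $G$ of side $n$ containing $M=(n/\ell)^D$ disjoint copies of $H$.

For $D=2$, it is the directed square grid. For $D\ge3$, tile the sites with copies of $H$, add a directed path with one new node at each site, and give each source of a copy the new node at its site as predecessor.

In both cases $G$ has a single source $o$. Double the incoming edge of each node of in-degree one. Every $w\ne o$ now has two incoming edges, $e_1(w)$ and $e_2(w)$.

**Drawing the graph.** Put $k=48$ and

$$
U=[-6,6]\times[0,10(k^2+1)]\times[-6,6]^{D-2}.
$$

The *left*, *middle* and *right segments* of $U$ are given by $x_1=-2,0,2$, respectively, and $x_3=\dots=x_D=0$.

We need disjoint connected *tracks* $T_v$, one per node, each a union of edges of the grid $\kappa\mathbb Z^D$. We also need disjoint translates $U_w$ of $U$, for $w\ne o$. The tracks must meet $U_w$ exactly in its three segments. The middle one belongs to $T_w$, and the left and right ones belong to the tracks of the tails of $e_1(w)$ and $e_2(w)$.

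Such a drawing fits in $[1,L-1]^D$, where $L/n$ and $\kappa\in(0,1]$ depend only on $D$. To see this, give each site a tile of large fixed side containing its boxes.

- For $D=2$, the tracks from the west and south enter the lower ends of the left and right segments. The middle segment forks above the box toward the north and east. At a boundary node, the single incoming track forks below the box.
- For $D\ge3$, route each edge through at most $D+1$ face-adjacent tiles, with its own port on each face it crosses. Within a tile, boundedly many groups of terminals must be joined by disjoint trees outside the boxes. The complement of the boxes is connected, and polygonal trees in general position are disjoint. They can be approximated on a fine grid. Only finitely many patterns occur, so one $\kappa$ serves for all.

**The constraints.** Give each edge $e$ an independent uniform *share* $\alpha_e\in\{1,\dots,k\}$. The *label* of $w\ne o$ is $a_w=(\alpha_{e_1(w)},\alpha_{e_2(w)})$. The label $a_o$ is fixed.

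Number the pairs $\lambda\in\{1,\dots,k\}^2$ by $\nu(\lambda)\in\{1,\dots,k^2\}$, and put

$$
\tau=\frac{\kappa}{50k^2\sqrt D},\qquad T_v(\lambda)=T_v+5\tau\nu(\lambda)(1,\dots,1).
$$

These shifts have length at most $\kappa/10$. Let $p_1(w,\lambda)$ and $p_2(w,\lambda)$ be the points of the left and right segments of $U_w$ with local coordinate $x_2=10\nu(\lambda)$. For $s=1,2$, define the 1-Lipschitz function

$$
g_s(x)=\max\Big\{-\tau,\ \max_v\big[\tau-\operatorname{dist}(x,T_v(a_v))\big],\ \max_{\substack{w\ne o,\ \lambda:\\ \lambda_s=\alpha_{e_s(w)}}}\big[3-\|x-p_s(w,\lambda)\|\big]\Big\}. \tag{4}
$$

We refer to *track terms* and *ball terms*. Each predecessor of $w$ carries $k$ balls, and the two families meet only at $\lambda=a_w$.

Assign a node $v(x)$ to every point, independently of the shares. If $x$ is within $\kappa/4$ of a track $T_v$, put $v(x)=v$. This is unambiguous, since tracks are at least $\kappa$ apart. Otherwise put $v(x)=w$ if $x\in U_w$, and $v(x)=o$ if $x$ lies in no box.

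**Lemma 5.**

1. *The values $g_1(x),g_2(x)$ depend only on the shares of edges incident with $v(x)$.*
2. *If $v(x)\ne o$, there is a set of at most three labels, determined by $x$, such that $\min_s g_s(x)=-\tau$ unless $a_{v(x)}$ belongs to it.*
3. *From any point of $T_o(a_o)$, all sets $T_v(a_v)$ are reachable with margin $\tau/2$.*

*Proof.* A track term of $v$ can exceed $-\tau$ only within $\kappa/10+2\tau<\kappa/4$ of $T_v$, where $v(x)=v$. A ball term can exceed $-\tau$ only within distance $3+\tau$ of its centre $p_s(w,\lambda)$. Such points lie in $U_w$, more than $1/4$ from its boundary and from the opposite side segment. Thus $v(x)$ is an endpoint of $e_s(w)$. This proves (1).

For (2), suppose both constraints exceed $-\tau$ at $x$. If a track term does, then $x$ is within $2\tau$ of $T_{v(x)}(\lambda)$, where $\lambda=a_{v(x)}$. At least $D-1$ coordinates of $x$ are then within $2\tau$ of $5\tau\nu(\lambda)+\kappa\mathbb Z$. Each coordinate allows at most one $\lambda$, so at most $D/(D-1)\le2$ labels qualify.

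Otherwise, a ball term of each constraint exceeds $-\tau$. The two balls have the same $w$ and $\lambda$, both determined by $x$, so $a_w=\lambda$. Locally $|x_1|<1+\tau$, which gives $v(x)=w$. This adds at most one label.

For (3), both constraints are at least $\tau$ on $T_v(a_v)$. Once one of its points is reached, steps of length at most $\tau/2$ reach the rest. Proceed in topological order. The shifted track of the tail of $e_s(w)$ contains a point $y_s$ within $0.1$ of $p_s(w,a_w)$, so $g_s(y_s)\ge2.9$. The set $T_w(a_w)$ contains a point within $0.1$ of the midpoint of these two centres. That point is within $2.2$ of both $y_s$, so it is reached. ∎

**The instance.** Take $n$ to be the largest power of two with $2\varepsilon L\le\tau$, so that $n=\Theta(1/\varepsilon)$. Divide all lengths and constraint values by $L$. Choose $x^{(1)}\in T_o(a_o)$, and let any further constraints equal $g_1$.

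Choose a target $v^*$ uniformly among the outputs of all $M$ copies, independently of the shares. Set

$$
f(x)=\min\Big\{2\varepsilon,\ \operatorname{dist}\Big(x,\bigcup_\lambda T_{v^*}(\lambda)\Big)\Big\}.
$$

Assumptions 1 and 2 hold, and the global minimum $0$ is attained in $\mathcal R_\varepsilon$. Moreover, $f(x)=2\varepsilon$ unless $v(x)=v^*$. Every solution of Problem 1 therefore has $v(\hat x)=v^*$.

### 5.3. From forgetting to infeasible samples

Fix a deterministic algorithm and a copy $H$. In this subsection the objective is the constant $2\varepsilon$. An evaluation at $x$ *visits* $v(x)$.

In a run started from a state $\sigma$, a *guess* is a first visit to a node of $H$, made while one of its predecessors in $H$ is still unvisited in that run.

**Lemma 6.** *Fix a state $\sigma$ and an integer $p\ge1$. With probability at least $1-2^{-p}$ over the shares, the following holds: if the run from $\sigma$ makes $p$ guesses, then at least $p/2$ of its first $p$ guesses are infeasible.*

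*Proof.* After each evaluation, reveal the shares of all edges incident with the visited node. By Lemma 5(1), the revealed shares determine the next point. At a guess, some share entering the node is unrevealed and hence conditionally uniform. By Lemma 5(2), the guess is feasible with conditional probability at most $3/k=1/16$.

Thus any specified $\lceil p/2\rceil$ guesses all occur and are feasible with probability at most $4^{-p}$. There are at most $2^p$ choices of their indices. ∎

The next lemma uses the device of [15, 16].

**Lemma 7.** *The first $T$ evaluations of a run define a pebbling of $H$ that touches every visited node of $H$ and makes at most one placement per visit to $H$. For every integer $p\ge1$:*

1. *if it starts with at least $2p$ pebbles, the run makes at least $p$ guesses by time $T$;*
2. *if it ever has at least $2p+1$ pebbles, then for some $t$ the run viewed from its state at time $t$ makes at least $p$ guesses by time $T$.*

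*Proof.* Let $v_1,\dots,v_T$ be the visited nodes. Let $P_t$ consist of the nodes $u\in H$ for which some $v_{t'}$, with $t<t'\le T$, is a successor of $u$ in $H$ and $u\notin\{v_{t+1},\dots,v_{t'}\}$.

We have $P_t\subseteq P_{t-1}\cup\{v_t\}$. If $v_t\in H$, its predecessors in $H$ belong to $P_{t-1}$. We can therefore pass from $P_{t-1}$ to $P_t$ by placing a pebble on $v_t$, if it lies in $H$, and then removing pebbles.

For each $u\in P_t$, the first visit after time $t$ to the corresponding successor is a guess of the run viewed from time $t$. In-degrees are at most two, so there are at least $|P_t|/2$ such guesses. Both claims follow. ∎

### 5.4. The optimal trade-offs

We can now combine the constructions with Lemma 2.

**Theorem 1.** *Fix $D\ge2$ and $S\ge2$, and consider instances satisfying Assumptions 1 and 2. There are constants $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

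$$
c\,\varepsilon^{-D}b^{-1/(D-1)}\le V_\varepsilon(b,\infty)\le C\varepsilon^{-D}b^{-1/(D-1)}
$$

*whenever $C\log(1/\varepsilon)\le b\le c\,\varepsilon^{-(D-1)}$. If $b\ge C\varepsilon^{-(D-1)}$, then $V_\varepsilon(b,\infty)=0$.*

**Theorem 2.** *Fix $D\ge3$, $S\ge2$ and $A\ge A_0$, with $A_0$ from Lemma 2, and consider instances satisfying Assumptions 1 and 2. There are constants $c,C>0$, depending also on $A$, such that, for all sufficiently small $\varepsilon$,*

$$
c\,\varepsilon^{-D}b^{-1/D}\le V_\varepsilon(b,A\varepsilon^{-D})\le C\varepsilon^{-D}b^{-1/D}
$$

*whenever $C\log(1/\varepsilon)\le b\le c\,\varepsilon^{-D}$. If $b\ge C\varepsilon^{-D}$, then $V_\varepsilon(b,A\varepsilon^{-D})=0$.*

*Proof of both theorems.* **Upper bounds.** In Lemma 2, take the largest admissible $J$ for which $b$ bits suffice. Either there is a single cell, or $2^J=\Omega(b^{1/(D-1)})$ for the nested variant and $2^J=\Omega(b^{1/D})$ for the flat variant.

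**A common counting argument.** Suppose a randomized $b$-bit algorithm meets the guarantee with parameters $N$ and $V$. By averaging, some deterministic one succeeds with probability at least $2/3$ on the random instance of Section 5.2. A halting run never repeats a state, so we may assume $N\le2^b$.

Run this algorithm with the constant objective $2\varepsilon$. The *reference run* is the longest initial part with at most $N$ evaluations and at most $V$ infeasible ones. It is independent of $v^*$.

The runs with the true and constant objectives evaluate the same points up to and including the first visit to $v^*$. Success therefore requires that the reference run visits $v^*$, or that the point returned with the constant objective is assigned to $v^*$. The latter has probability at most $1/32$.

Call a copy *opened* if the reference run visits at least half its outputs. For each theorem we shall define *lucky* copies, *busy* copies and a number $y>0$ such that:

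- each copy is lucky with probability at most $1/32$;
- at most $M/32$ copies are busy;
- an opened copy that is neither lucky nor busy receives at least $y$ infeasible visits in the reference run.

The copies are disjoint, so at most $V/y$ are of the last kind. It follows that

$$
\frac23\le\frac12+\frac3{32}+\frac{V}{yM},\qquad\text{and hence}\qquad V\ge\frac{yM}{16}. \tag{5}
$$

**Lower bound in Theorem 1.** Put $p=b+5$. Use Lemma 3 with the least power of two $\ell$ such that $(\ell/64)^{D-1}\ge2p+1$. Then $\ell=\Theta(b^{1/(D-1)})$, and $\ell\le n$ if $c$ is small enough.

No copy is busy. A copy is lucky if the conclusion of Lemma 6 fails for $p$ and some state. This has probability at most $2^{b-p}=1/32$.

By Lemmas 3 and 7, an opened copy receives $p$ guesses in some final part of the reference run. If it is not lucky, at least $y=p/2$ of them are infeasible. Thus (5) gives

$$
V=\Omega\big(b\,(n/\ell)^D\big)=\Omega\big(\varepsilon^{-D}b^{-1/(D-1)}\big).
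$$

**Lower bound in Theorem 2.** Let $B\ge32$ be the least power of two with $Bn^D/128\ge32A\varepsilon^{-D}$. It is bounded in terms of $A$ and $D$. Use Lemma 4 with the least power of two $\ell$ satisfying

$$
\mu=\ell^{D-1}/B^2\ge16,\qquad \ell^D/(8B)\ge2p+1,\qquad\text{where }p=b+\mu/2.
$$

Since $\mu\le\ell^D/(32B)$, we have $\ell=\Theta(b^{1/D})$. Again $\ell\le n$ if $c$ is small enough.

A copy is busy if it receives at least $B\ell^D/128$ visits. By the choice of $B$, at most $M/32$ copies are busy. A copy is lucky if the conclusion of Lemma 6 fails for $\mu/2$ and the initial state, or for $p$ and some state. This has probability at most $2\cdot2^{-\mu/2}<1/32$.

By Lemma 4, the pebbling of an opened copy that is not busy starts with more than $\mu$ pebbles or reaches at least $2p+1$ pebbles. If the copy is not lucky, Lemmas 6 and 7 give at least $y=\mu/4$ infeasible visits in either case. Thus (5) gives

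$$
V=\Omega(n^D/\ell)=\Omega\big(\varepsilon^{-D}b^{-1/D}\big).\qquad ∎
$$

## 6. Extensions

### 6.1. On a single constraint

The second constraint is essential in Theorem 1, as the universal traversal argument of [21] shows.

**Proposition 1.** *If $S=1$ and Assumptions 1 and 2 hold, a deterministic algorithm solves Problem 1 with $O(\log(1/\varepsilon))$ bits, $O(\varepsilon^{-3D})$ evaluations and no infeasible sample.*

*Proof.* Consider the $m=O(\varepsilon^{-D})$ vertices of $(x^{(1)}+\eta\mathbb Z^D)\cap\mathcal X$. Call a vertex *good* if $g_1\ge\varepsilon/2$ there. Every grid neighbour of a good vertex is feasible.

By (2), each point of $\mathcal R_\varepsilon$ is joined to $x^{(1)}$ by a polygonal path on which $g_1\ge\varepsilon$. Rounding gives a grid path within $2\sqrt D\eta$ of it, whose vertices are all good. It therefore suffices to visit the good component of $x^{(1)}$, retaining the best sample.

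Follow a fixed list of coordinate directions. At each step, evaluate the indicated neighbour if it lies in $\mathcal X$, and move there if it is good. A random list produces a random walk on a regular graph with loops. From any vertex, this walk covers its component in $O(m^2)$ steps with probability at least $1/2$ [21].

A list of length $O(m^3)$ thus fails with probability less than $2^{-m}$. There are at most $2^m$ sets of good vertices, so one list works for all. The state consists of the position, a counter and the best sample. ∎

Replacing several constraints by their minimum therefore allows logarithmic memory. It also confines the reachable set to one connected component, which loses the jumps in Lemma 5(3).

### 6.2. On tolerances and the risk factor

The lower bounds remain true if only samples with $\min_s g_s\le-2\varepsilon$ are counted. Indeed, Lemma 5(2) and the proof of Lemma 6 bound the probability that a guess has $\min_s g_s>-\tau/L$, and $\tau/L\ge2\varepsilon$.

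The bounds make no assumption about the surrogate model or the selection rule. They apply to every modification of SMGO-$\Delta$ that solves Problem 1, whatever its risk factor, its Lipschitz estimates or its way of discarding data. In the hard instances the global minimum is reachable, so they also apply when the goal is the global minimum, as in [1].

## 7. Conclusions

With two or more constraints and $D\ge2$, a fully cautious optimizer needs memory of order $\varepsilon^{-(D-1)}$ in the worst case, even if it may repeat experiments freely. For $D\ge3$, one that uses $O(\varepsilon^{-D})$ evaluations needs memory proportional to that budget. The quadratic candidate list of [1] can be avoided for Problem 1, as the flat variant shows. Further savings beyond a constant factor cost evaluations or infeasible samples.

Two questions remain open. We have not proved the lower bound of Theorem 2 for $D=2$. We also do not know whether the quasi-polynomial evaluation count of the nested variant can be made polynomial with the same order of memory. Finally, the results concern worst-case orders in fixed dimension, and the constants in the lower bounds are too small to predict behaviour on ordinary benchmarks.
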